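# The One-Third Threshold for Supervisory Switching Control with Inexact Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider supervisory switching control when the unknown linear plant is only within distance $\varepsilon$ of one of $N$ candidate models, and each candidate controller tolerates model errors smaller than $b$. Distances are operator norms of finite-horizon responses. A stabilizing candidate exists whenever $\varepsilon<b$, but the worst-case time needed to find one changes abruptly at $\varepsilon/b=1/3$. For a fixed ratio below $1/3$, $O(\log N)$ steps of geometrically growing excitation suffice in any dimension, for partially observed and possibly unstable plants with bounded system matrices. For a fixed ratio in $(1/3,1)$, we construct fully observed, fully actuated plants, in every sufficiently large dimension $d\ge N^5$, on which every supervisor needs $\Omega(N\log d)$ steps, even with arbitrary inputs and no noise. On this class, testing the controllers one at a time attains the lower bound, while $O(\log N\log(Nd))$ steps suffice if the supervisor may commit to an average of the candidates.

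## 1 Introduction

This paper determines how accurately a collection of candidate models must cover an unknown plant for a supervisor to find a stabilizing candidate controller quickly. In supervisory control, one controller is designed for each model, and measurements are used to choose among them [3]. The models usually form a finite covering of an uncertainty set [4]. The plant is then close to some model, and the robustness margin of the associated controller absorbs the difference. For a suitable controller to exist, the covering radius only has to be smaller than this margin.

Sun and Jadbabaie [1] gave a non-asymptotic analysis for partially observed plants that coincide with one of $N$ candidates. Their supervisor tests one controller per episode and finishes in $O(N\log^2N)$ steps, independently of the dimension. They suggested evaluating all models on each trajectory, and later used this idea to replace the leading factor $N$ by the independence number of a feedback graph [2]. With observed states, regret logarithmic in $N$ is also known [5]. Chatzikiriakos and Iannelli [6] study finite-sample identification from a misspecified finite model set, including lower bounds on the failure probability. We ask how much of the robustness margin a covering can use before dimension-free guarantees and simultaneous evaluation become impossible.

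A natural point of comparison is hypothesis selection in statistics. The minimum-distance estimate of Yatracos [7] finds a candidate within three times the smallest distance. This factor is optimal when the output must be a candidate and the sample size cannot depend on the domain [8]. That lower bound does not transfer to control, because a supervisor chooses its experiments. In particular, it can close the loop and let an unstable mode reveal itself. The question is whether $N$ such experiments can be run at the same time.

This leads to adaptive matrix-vector queries. In the Frobenius norm, $O(\log N)$ queries select a nearly best matrix from a family of size $N$, for any fixed approximation factor above one [9]. Small-gain stability margins, however, are expressed in the operator norm. The closest lower bound that we know is due to Simchowitz, El Alaoui and Recht [10], who use planted directions to show that computing $r$ leading eigenvectors of one matrix takes $\Omega(r\log d)$ queries. Their algorithms must output $r$ vectors. A supervisor outputs a single index, so we must also exclude tests that examine many candidates together without finding their unstable modes. For this we combine planted directions with the Wishart conditioning argument of Braverman, Hazan, Simchowitz and Woodworth [11].

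**Contributions.** Let $\theta$ be the ratio of the covering radius to the robustness margin, both measured in the operator norm of a finite-horizon response.

Our main result (Theorem 3) is that, for fixed $\theta\in(1/3,1)$ and large $d\ge N^5$, finding a stabilizing candidate requires $\Omega(N\log d)$ steps in the worst case. The bound holds for all randomized causal inputs, with full state measurements and without noise. In this range, no extension of [1] or [2] to inexact coverings can be dimension-free or sublinear in $N$.

We show that both the threshold and the rate are sharp. For $\theta<1/3$, a supervisor that uses growing excitation needs only $O(\log N)$ steps, even under partial observation (Proposition 1). For fully observed, fully actuated plants and any fixed $\theta<1$, sequential testing takes $O(N\log(Nd))$ steps (Proposition 2). The same proposition shows that averaging the controllers reduces the dependence on $N$ to polylogarithmic. The linear cost is therefore caused by the requirement to select a candidate.

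## 2 Problem Settings

A plant $P=(C,A,B)$ evolves according to
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\eta_t,\qquad x_0=0.$$
The noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $\eta_t\sim\mathcal N(0,\sigma_\eta^2I)$ are independent, with known $\sigma_w,\sigma_\eta\ge0$. The true plant $P_\star$ and the known candidates $P_1,\dots,P_N$, where $N\ge2$, belong to a known class $\mathcal P$. Its members have common input and output dimensions and satisfy $\|A\|,\|B\|,\|C\|\le R$ for some $R\ge1$.

Fix a horizon $h$. Let $\mathcal T(P)$ be the block lower triangular matrix with blocks $CA^{s-t}B$ for $1\le t\le s\le h$, and define
$$\operatorname{dist}(P,P')=\|\mathcal T(P)-\mathcal T(P')\|.$$
This is an open-loop counterpart of the Markov parameter distance in [1]. Each model $P_j$ comes with a controller $K_j$.

**Assumption 1.** There is an index $i_\star$ with $\operatorname{dist}(P_\star,P_{i_\star})\le\varepsilon$.

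**Assumption 2.** Each $K_j$ stabilizes every $P\in\mathcal P$ with $\operatorname{dist}(P,P_j)<b$.

The constants $\varepsilon<b$ are known, and we write $\theta=\varepsilon/b$. Exact matching corresponds to $\theta=0$.

A *$T$-step supervisor* chooses $u_0,\dots,u_{T-1}$ by any measurable, randomized, causal rule, and then commits to an index $\hat i$. It *succeeds* if $K_{\hat i}$ stabilizes $P_\star$. This definition includes the multi-controller architecture of [1, 2], with any dwell time and any exploratory signal.

Our lower bound holds in a particularly simple class.

**Definition 1.** The *fully actuated class* $\mathcal P_d$ consists of the plants with $B=C=I_d$ and $\|A\|\le R$. For this class we take $\sigma_\eta=0$, $h=2$, and the controllers $K_j:\ u_t=-A_jx_t$.

In $\mathcal P_d$ the distance equals $\|A-A'\|$, and $K_j$ produces the closed-loop matrix $A_\star-A_j$. Hence Assumption 2 holds with $b=1$, and Assumption 1 reads $\|A_\star-A_{i_\star}\|\le\theta$.

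**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\rho$ for the spectral radius, and $\mathrm{TV}$ for total variation distance. Logarithms are natural.

## 3 Algorithm Design and Evaluation Criteria

We first give the upper bounds against which the main result will be measured. The first criterion evaluates all models together but loses a factor of three. The second uses the whole margin but evaluates one controller at a time.

### 3.1 Criterion 1: Simultaneous Model Comparison

With inexact models, the response to the state left by earlier episodes cannot be subtracted exactly. We instead let the excitation grow faster than the state, a device used by Chen and Hazan [12].

As in [1], we avoid dependence on the dimension by using *critical directions*. For each $i<k$, choose unit vectors $p_{ik},q_{ik}$ with
$$p_{ik}^\top(\mathcal T(P_i)-\mathcal T(P_k))q_{ik}=\operatorname{dist}(P_i,P_k),$$
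and define the seminorm $\|H\|_{\rm crit}=\max_{i<k}|p_{ik}^\top Hq_{ik}|$. We then apply the minimum-distance rule of [7].

> **Criterion 1.** Let $\sigma_\ell=\max\{1,\sigma_w,\sigma_\eta\}(2R^h)^\ell$.
>
> 1. For $\ell=1,\dots,L$, draw $g_\ell\sim\mathcal N(0,I)$ and apply $[u_{(\ell-1)h};\dots;u_{\ell h-1}]=\sigma_\ell g_\ell$.
> 2. Record $Y_\ell=\sigma_\ell^{-1}[y_{(\ell-1)h+1};\dots;y_{\ell h}]$ and form $\widehat{\mathcal T}=\frac1L\sum_\ell Y_\ell g_\ell^\top$.
> 3. Return $\hat i\in\arg\min_j\|\widehat{\mathcal T}-\mathcal T(P_j)\|_{\rm crit}$.

The following guarantee is proved in Appendix B.

**Proposition 1.** *Suppose Assumption 1 holds. Let $\gamma>0$, $\delta\in(0,1)$, and*
$$L\ge\max\{1,(80hR^{h+1}/\gamma)^2\}\log(2N^2/\delta).$$
*Then $\operatorname{dist}(P_\star,P_{\hat i})\le3\varepsilon+\gamma$ with probability at least $1-\delta$. In particular, if Assumption 2 holds and $\theta<1/3$, the choice $\gamma=(b-3\varepsilon)/2$ gives an $hL$-step supervisor that succeeds with this probability.*

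**Remark 1.** For fixed $R,h,\gamma$, this takes $O(\log(N/\delta))$ steps, and the largest excitation level $\sigma_L$ is polynomial in $N/\delta$. The excitation is applied in open loop, whereas [1] adds a signal of fixed variance to a candidate controller.

### 3.2 Criterion 2: Contraction Test

We now restrict to $\mathcal P_d$. To test a feedback $u=-\hat Ax$, we apply one large random input and check that the state contracts. This is the power method with a random start [13]. Set
$$\theta'=\frac{1+\theta}2,\qquad \delta_1=\frac{\delta}{3N},\qquad \tau=\Big\lceil\frac2{1-\theta}\log\frac{2\sqrt d}{\delta_1^{3/2}}\Big\rceil,\qquad \omega=\sigma_w\sqrt{\frac{d(\tau+1)}{\delta_1}}.$$

> **Criterion 2.** Input: a matrix $\hat A$ and the current state $x$.
>
> 1. Apply $u=\sigma g$, where $g\sim\mathcal N(0,I)$ and $\sigma=1+\frac2{\delta_1}\big(R\|x\|+\frac{\omega}{1-\theta'}\big)$. Call the new state $x^{(0)}$.
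> 2. Apply the feedback $u=-\hat Ax$ for $\tau$ steps, obtaining $x^{(1)},\dots,x^{(\tau)}$.
> 3. Accept if $\|x^{(s+1)}\|\le\theta'\|x^{(s)}\|+\omega$ for all $0\le s<\tau$.

We use this test in two ways, committing in both cases to the first accepted feedback.

- **Variant 1 (switching).** Test $A_1,\dots,A_N$ in order.
- **Variant 2 (averaging).** Start with $\mathcal S=\{1,\dots,N\}$ and repeatedly test $\hat A=|\mathcal S|^{-1}\sum_{j\in\mathcal S}A_j$. After a rejection, remove every $j$ for which some $s$ satisfies
$$\|x^{(s+1)}-(A_j-\hat A)x^{(s)}\|>\theta\|x^{(s)}\|+\omega.$$

Variant 2 combines the halving argument of online learning [14] with the idea of mixing controllers [15]. Its output need not be a candidate. Both variants are analyzed in Appendix C.

**Proposition 2.** *In $\mathcal P_d$, suppose Assumption 1 holds with $\theta<1$, and let $\delta\in(0,1)$. With probability at least $1-\delta$:*

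- *Variant 1 commits to a stabilizing candidate within $N(\tau+1)$ steps.*
- *Variant 2 commits to a stabilizing average of candidates within $\big(1+\frac{4R\log N}{1-\theta}\big)(\tau+1)$ steps.*

## 4 Main Result

We now show that Variant 1 is optimal up to a constant factor, in high dimension, as soon as $\theta$ exceeds $1/3$.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds. Let $\theta=1/3+\kappa\in(1/3,1)$, $R=3$, $\sigma_w\ge0$, $N\ge2$, and $d\ge\max\{N^5,d_0\}$, where $d_0$ depends only on $\theta$. There are $N$ candidates in $\mathcal P_d$ and a random pair $(i_\star,A_\star)$, with $A_\star$ symmetric and $\|A_\star\|\le 3$, such that:*

- *Almost surely, $\|A_\star-A_{i_\star}\|\le\theta$, and $\rho(A_\star-A_j)\ge1+\kappa$ for every $j\ne i_\star$.*
- *Every $T$-step supervisor with $T\le c\,\kappa^4N\log d$ succeeds with probability at most $1/N+1/10$.*

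*Proof sketch.* Take a small $\alpha$ of order $\kappa^2$. Choose coordinate projections $\Pi_j$ onto pairwise independent sets of density $\alpha$. Let $M$ be a Wishart matrix of relative rank $\alpha$, normalized so that its nonzero eigenvalues are close to one. Let $v_j$ be a random vector of nearly unit length, lying mostly in the range of $\Pi_j$. With $\mu$ slightly above $1/3$, we arrange that
$$A_\star-A_j=\mu\Big(I-2\Big(\Pi_j+M+\sum_{k\ne i_\star}v_kv_k^\top\Big)\Big).$$
For $j=i_\star$, the inner sum is nearly a projection, so the norm is about $\mu$. For $j\ne i_\star$, the direction $v_j$ is counted twice, which gives an eigenvalue near $-3\mu$.

The vectors $v_j$ are hidden among the nonzero modes of $M$. To amplify $v_j$, the supervisor must in effect multiply earlier responses by $\Pi_j-\alpha I$. For different $j$, these products are nearly orthogonal. Hence $T$ steps provide a total of $O(T)$ units of amplification to be shared among the candidates. We prove that the information about $v_j$ starts polynomially small in $d$ and grows at most exponentially in its share. Unless $T$ is of order $N\log d$, the supervisor cannot tell, for most $j$, whether $v_j$ is present. The complete proof is in Appendix D. $\square$

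Let $T^*(N,d,\theta)$ be the least $T$ such that every collection of $N$ candidates in $\mathcal P_d$, with $R=3$, has a $T$-step supervisor that succeeds with probability at least $2/3$ on every plant satisfying Assumption 1. Since $1/N+1/10<2/3$, the three results combine as follows.

**Corollary 4.** *With constants depending only on $\theta$:*

- *If $\theta<1/3$, then $T^*(N,d,\theta)=O(\log N)$ for every $d$.*
- *If $1/3<\theta<1$, then $T^*(N,d,\theta)=\Theta(N\log d)$ for $d\ge\max\{N^5,d_0\}$.*

The hard instances have the three kinds of margin assumed in [1]. The state is observed directly, each unstable loop has spectral radius at least $1+\kappa$, and the candidates are pairwise more than $2/3$ apart. The assumption that fails is exact matching. Taking $d$ polynomial in $N$ gives a lower bound of order $N\log N$, within one logarithm of the time that [1] obtains under exact matching. Letting $d$ grow shows that no dimension-free bound exists above the threshold, even for $N=2$.

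**Remark 2.** The proof applies to any algorithm that accesses $A_\star$ through adaptive products with $A_\star$ or $A_\star^\top$. Given $1\le C<3$, choose $\theta\in(1/3,1/C)$. It follows that, for large $d\ge N^5$, selecting one of $N$ matrices within a factor $C$ of the best operator-norm error takes $\Omega(N\log d)$ products. This contrasts with the logarithmic bounds for the Frobenius norm [9].

## 5 Conclusion

A covering that uses less than one third of the robustness margin permits supervision in logarithmic time. With a coarser covering, there are high-dimensional plants on which no experiment beats testing the controllers one by one by more than a constant factor. For fully observed, fully actuated plants, averaging the controllers avoids this cost.

We have not settled the boundary case $\theta=1/3$ or the optimal rate below it, and the condition $d\ge N^5$ is not optimized. It would also be useful to find the corresponding threshold for coverings in the $\nu$-gap metric [4], where the linear comparisons of Criterion 1 do not directly apply.

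## Appendix A. Mathematical Preliminaries

We use three standard Gaussian facts.

- **(G1)** If $\zeta\sim\mathcal N(0,\Sigma)$, then $\big|\|\zeta\|^2-\operatorname{tr}\Sigma\big|\le2\|\Sigma\|_F\sqrt\lambda+2\|\Sigma\|\lambda$ with probability at least $1-2e^{-\lambda}$ [16, Lemma 1].
- **(G2)** A $k\times l$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt l+s$ with probability at least $1-e^{-s^2/2}$ [17, Theorem II.13].
- **(G3)** For independent $g,g'\sim\mathcal N(0,I_n/n)$ and a fixed matrix $H$, the variables $g^\top Hg$ and $g^\top Hg'$ have means $\operatorname{tr}(H)/n$ and $0$. Both variances are at most $2\|H\|^2/n$.

Next we describe matrix-vector products through Cholesky elimination. Let $q_1,q_2,\dots$ be orthonormal, and let $Q_t$ project onto $\{q_1,\dots,q_t\}^\perp$. For $M\succeq0$, put $M_0=M$ and
$$\ell_t=(q_t^\top M_{t-1}q_t)^{1/2},\qquad r_t=M_{t-1}q_t/\ell_t,\qquad f_t=Q_tr_t,\qquad M_t=M_{t-1}-r_tr_t^\top.\tag{1}$$
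In our applications $\ell_t>0$ almost surely. The matrix $M_t$ is positive semidefinite and annihilates $q_1,\dots,q_t$. Consequently,
$$r_t=\ell_tq_t+f_t,\qquad Mq_t=\sum_{s\le t}r_s(r_s^\top q_t),\qquad \sum_{s\le t}r_sr_s^\top\preceq M.\tag{2}$$
Given the queries, the products $(Mq_s)_{s\le t}$ and the variables $(\ell_s,f_s)_{s\le t}$ determine each other.

The following is a rectangular form of the conditioning argument in [11].

**Lemma 5.** *Let $M=ZZ^\top$, where $Z\in\mathbb R^{n\times m}$ has independent $\mathcal N(0,1/n)$ entries and $m\le n$. Let $V$ be independent of $Z$, and suppose that each $q_t$ is measurable with respect to $\mathcal F_{t-1}=\sigma(V,(\ell_s,f_s)_{s<t})$. For $t\le m$, conditionally on $\mathcal F_{t-1}$, the variables $\ell_t$ and $f_t$ are independent, with*
$$n\ell_t^2\sim\chi^2_{m-t+1},\qquad f_t\sim\mathcal N(0,Q_t/n).$$

*Proof.* We also show by induction that, given $\mathcal F_{t-1}$, the matrix $M_{t-1}$ is distributed as $YY^\top$, where $Y$ has $m-t+1$ independent $\mathcal N(0,Q_{t-1}/n)$ columns. This holds for $t=1$.

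In this representation, $Y^\top q_t$ and $Q_tY$ are independent. We have $\ell_t=\|Y^\top q_t\|$. With $o=Y^\top q_t/\ell_t$, we also have
$$f_t=Q_tYo,\qquad M_t=Q_tY(I-oo^\top)Y^\top Q_t.$$
Condition on $Y^\top q_t$ and rotate the columns so that $o$ is the first basis vector. Then $f_t$ is the first Gaussian column, and $M_t$ is formed from the other $m-t$ columns. This proves both claims. $\square$

Finally, we need a stopped version of the usual hybrid argument.

**Lemma 6.** *Let $O_0,\dots,O_k$ be adapted to a filtration $(\mathcal A_s)$ and have joint law $\mathbb P$. Let $\mathbb Q$ be a law with the same marginal for $O_0$ and with transition kernels $\pi_s$. Define*
$$\Delta_s=\mathrm{TV}\big(\operatorname{Law}(O_s\mid\mathcal A_{s-1}),\ \pi_s(\cdot\mid O_0,\dots,O_{s-1})\big).$$
*Then $\mathrm{TV}(\mathbb P,\mathbb Q)\le\lambda+\Pr(\sum_s\Delta_s>\lambda)$ for every $\lambda>0$.*

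*Proof.* Take a test function $\phi$ with values in $[0,1]$. Let $\phi_s$ be its expectation given $O_0,\dots,O_s$ when the remaining variables are drawn from the kernels. Then $\mathbb E\phi_0=\mathbb E_{\mathbb Q}\phi$ and $|\mathbb E[\phi_s-\phi_{s-1}\mid\mathcal A_{s-1}]|\le\Delta_s$.

Let $\nu$ be the largest $s\le k$ with $\Delta_1+\dots+\Delta_s\le\lambda$. Since $\{s\le\nu\}\in\mathcal A_{s-1}$, telescoping gives $|\mathbb E\phi_\nu-\mathbb E\phi_0|\le\lambda$. Moreover, $\phi_\nu=\phi$ unless $\sum_s\Delta_s>\lambda$. $\square$

## Appendix B. Proof of Proposition 1

Write $\mathcal T_\star=\mathcal T(P_\star)$ and $\mathcal T_j=\mathcal T(P_j)$. Let $\chi_\ell=x_{(\ell-1)h}/\sigma_\ell$. Let the standard Gaussian vector $n_\ell$ collect $g_\ell$ and the standardized noises of episode $\ell$. Expanding the dynamics gives $\chi_1=0$ and
$$\chi_{\ell+1}=\frac{A_\star^h}{2R^h}\chi_\ell+F_\ell n_\ell,\qquad Y_\ell=\mathcal O\chi_\ell+H_\ell n_\ell,$$
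where $\mathcal O=[C_\star A_\star;\dots;C_\star A_\star^h]$. The matrices are deterministic and satisfy
$$\|F_\ell\|\le\sqrt{h/2},\qquad\|\mathcal O\|\le\sqrt hR^{h+1},\qquad\|H_\ell\|\le3hR^{h+1}.$$
The transition matrix has norm at most $1/2$. Summing a geometric series, the map $(n_\ell)_\ell\mapsto(Y_\ell)_\ell$ has norm at most $(\sqrt2+3)hR^{h+1}\le s:=5hR^{h+1}$.

Fix unit vectors $p,q$, and put $\xi=(p^\top Y_\ell)_\ell$ and $\zeta=(q^\top g_\ell)_\ell$. Since $g_\ell$ is independent of $\chi_\ell$ and of the noises, $\mathbb E\xi_\ell\zeta_\ell=p^\top\mathcal T_\star q$. Also,
$$\xi^\top\zeta=\frac s4\big(\|\xi/s+\zeta\|^2-\|\xi/s-\zeta\|^2\big),$$
and both vectors on the right are centered Gaussians in $\mathbb R^L$ with covariance at most $4I$. By (G1), for $\lambda\le L$,
$$|p^\top(\widehat{\mathcal T}-\mathcal T_\star)q|\le8s\sqrt{\lambda/L}$$
with probability at least $1-4e^{-\lambda}$. Take $\lambda=\log(2N^2/\delta)$ and a union bound over the critical directions. With probability at least $1-\delta$, we obtain $\|\widehat{\mathcal T}-\mathcal T_\star\|_{\rm crit}\le\gamma/2$.

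The seminorm is at most the operator norm, and equals it on differences of candidates. Therefore
$$\operatorname{dist}(P_{\hat i},P_{i_\star})=\|\mathcal T_{\hat i}-\mathcal T_{i_\star}\|_{\rm crit}\le2\|\widehat{\mathcal T}-\mathcal T_{i_\star}\|_{\rm crit}\le2\varepsilon+\gamma.$$
The triangle inequality finishes the proof. $\square$

## Appendix C. Proof of Proposition 2

Condition on the history before a test, and let $F=A_\star-\hat A$. Consider three bad events:

1. Some disturbance during the test has norm greater than $\omega$.
2. $\|g\|>\sqrt{d/\delta_1}$.
3. $\rho(F)\ge1$ and $\|x^{(\tau)}\|\le\sigma\delta_1$.

The first two have probability at most $\delta_1$ each, by Markov's inequality. For the third, $x^{(\tau)}$ equals $\sigma F^\tau g$ plus a term independent of $g$, and $\rho(F)\ge1$ implies $\|F^\tau\|\ge1$. The projection of $x^{(\tau)}$ on a leading left singular vector of $F^\tau$ is then Gaussian with standard deviation at least $\sigma$. So this event also has probability at most $\delta_1$.

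With probability at least $1-\delta$, no bad event occurs in the first $N$ tests. Assume this from now on. An accepted test satisfies
$$\|x^{(\tau)}\|\le(\theta')^\tau\sigma\sqrt{d/\delta_1}+R\|x\|+\frac{\omega}{1-\theta'}\le\sigma\delta_1.$$
Hence every accepted feedback is stabilizing.

**Variant 1.** The matrix $A_{i_\star}$ is accepted if it is tested, so at most $N$ tests are run.

**Variant 2.** The residual of candidate $j$ at step $s$ is
$$x^{(s+1)}-(A_j-\hat A)x^{(s)}=(A_\star-A_j)x^{(s)}+w.$$
Thus $i_\star$ is never removed. Each residual has norm at most $2R\|x^{(s)}\|+\omega$, and the average of the residuals over $\mathcal S$ is $x^{(s+1)}$.

Suppose the test fails at step $s$, which forces $x^{(s)}\neq0$, and let $\varphi$ be the fraction of $\mathcal S$ that is removed. Then
$$\theta'\|x^{(s)}\|+\omega<\|x^{(s+1)}\|\le(\theta+2R\varphi)\|x^{(s)}\|+\omega.$$
Hence $\varphi>(1-\theta)/(4R)$. There are at most $\min\{N-1,\,4R\log N/(1-\theta)\}$ rejections, as required. $\square$

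## Appendix D. Proof of Theorem 3

### Part 1: The construction

Choose a power of two $p$ such that $\alpha=1/p$ lies in $(\kappa^2/1000,\kappa^2/500]$. Let $n=p^k$ be the largest power of $p$ not exceeding $d$, and put $m=\alpha n$. We build the matrices in dimension $n>\alpha d$ and pad them with zeros.

For large $d_0$ we have $\log d\le2\log n$, so we may assume $T\le N\log n$. Thus
$$N=O(n^{1/5}),\qquad T=O(n^{1/5}\log n).\tag{3}$$
Throughout this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $\alpha$ fixed. They are uniform in $N$, $T$, the candidate index and the supervisor.

Index the coordinates by $\mathbb F_p^k$. This space has $(n-1)/(p-1)\ge N$ hyperplanes through the origin. Choose $N$ distinct ones, and let $\Pi_j$ be the corresponding coordinate projections. Then $\operatorname{tr}\Pi_j=\alpha n$, and $\operatorname{tr}(\Pi_i\Pi_j)=\alpha^2n$ for $i\ne j$. Define
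$$S_j=\alpha I+\frac{1-\alpha}\alpha\Pi_j,\qquad D_j=S_j-I=\frac{1-\alpha}\alpha(\Pi_j-\alpha I).$$
These matrices satisfy
$$\alpha I\preceq S_j\preceq\alpha^{-1}I,\qquad\|D_j\|\le\alpha^{-1},\qquad\operatorname{tr}D_j^2\le n/\alpha,\qquad\operatorname{tr}(D_iD_j)=0\quad(i\ne j).\tag{4}$$

Let $M=ZZ^\top$ be as in Lemma 5, and draw $v_j\sim\mathcal N(0,S_j/n)$ independently of each other and of $Z$. Put
$$W_0=M+\sum_{j=1}^Nv_jv_j^\top,\qquad W_i=W_0-v_iv_i^\top.$$
Draw $i_\star$ uniformly and independently. With $\mu=1/3+\kappa/2<2/3$, set
$$A_j=2I+\mu(2\Pi_j-I),\qquad A_\star=2I-2\mu W_{i_\star}.$$
Then $\|A_j\|\le3$, $\|A_i-A_j\|=2\mu$ for $i\neq j$, and
$$A_\star-A_j=\mu\big(I-2(W_{i_\star}+\Pi_j)\big).$$

We verify that the first assertion of the theorem holds with probability $1-o(1)$. Condition on $i_\star=i$, and let $V_i$ have columns $(v_j)_{j\ne i}$. For $j\ne i$,
$$\operatorname{tr}S_j=n,\qquad\operatorname{tr}(\Pi_iS_j)=\alpha n,\qquad\operatorname{tr}(\Pi_jS_j)=(1-\alpha+\alpha^2)n.$$
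By (G3), each of the quantities
$$\|V_i^\top V_i-I\|_F^2,\qquad\|V_i^\top\Pi_iV_i-\alpha I\|_F^2,\qquad\sum_j\big(v_j^\top\Pi_jv_j-(1-\alpha+\alpha^2)\big)^2$$
has expectation $O(N^2/n)=o(1)$.

**Case 1: $j=i$.** Write $\Pi_i=FF^\top$, where $F$ has $m$ orthonormal columns. Use the estimates above, (G2), and the independence of $V_i$ and $Z$. With probability $1-o(1)$, and up to additive $o(1)$ terms,
$$\|Z\|\le1+\sqrt\alpha,\quad\|V_i\|\le1,\quad\|F^\top Z\|\le2\sqrt\alpha,\quad\|V_i^\top Z\|\le\sqrt\alpha,\quad\|F^\top V_i\|\le\sqrt\alpha.$$
Now $W_i+\Pi_i=GG^\top$ for $G=[Z,V_i,F]$. The norm of $G^\top G$ is at most the largest norm of a diagonal block plus the norms of the three blocks above the diagonal. Thus
$$\|W_i+\Pi_i\|\le(1+\sqrt\alpha)^2+4\sqrt\alpha+o(1)\le1+8\sqrt\alpha.$$
Since $W_i+\Pi_i\succeq W_i\succeq0$, we get $\|A_\star\|\le2$ and
$$\|A_\star-A_i\|\le\mu(1+16\sqrt\alpha)\le\theta.$$

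**Case 2: $j\ne i$.** With probability $1-o(1)$, simultaneously for all such $j$, the Rayleigh quotient of $W_i+\Pi_j$ at $v_j$ is at least
$$\|v_j\|^2+\frac{v_j^\top\Pi_jv_j}{\|v_j\|^2}\ge 2-\alpha+\alpha^2-o(1)\ge2-\alpha.$$
Therefore $\rho(A_\star-A_j)\ge\mu(3-2\alpha)\ge1+\kappa$.

Let $\mathcal E$ be the event that the conclusions of both cases hold. We work with the unconditioned distribution until Part 5.

### Part 2: A budget shared by the candidates

One step of the plant can be simulated with one product by $W_{i_\star}$. Fix the process noise and the supervisor's random seed, which are independent of the instance. The supervisor becomes a deterministic algorithm that makes $T$ adaptive products and returns an index.

We may assume that its queries $q_1,\dots,q_T$ are orthonormal. Indeed, components along earlier queries have known responses, and a redundant query can be replaced by a new direction.

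For $0\le j\le N$, let $\mathbb P_j$ be the law of the queries and responses when the algorithm is run on $W_j$. We will compare every $\mathbb P_j$ with $\mathbb P_0$. Unless stated otherwise, random variables now refer to the run on $W_0$.

Apply (1) to $M$ along this run. Lemma 5 applies with $V=(v_1,\dots,v_N)$. Write $X=[q_1,\dots,q_T]$ and $\Phi=[f_1,\dots,f_T]$, and define the *share* of candidate $j$ by
$$\mathcal B_j=\mathbb E\|X^\top D_j\Phi\|_F^2.$$

**Lemma 7.** *For large $n$, $\sum_{j=1}^N\mathcal B_j\le2T/\alpha$.*

*Proof.* Take auxiliary independent vectors $g_t'\sim\mathcal N(0,I/n)$, and put $g_t=f_t+(I-Q_t)g_t'$. By Lemma 5, the $g_t$ are independent with law $\mathcal N(0,I/n)$. Let $H_f$ and $H_g$ be the $n\times NT$ matrices with columns $D_jf_t$ and $D_jg_t$, respectively.

By (4) and (G3), $\mathbb EH_g^\top H_g$ is diagonal with entries at most $1/\alpha$, and every entry of $H_g^\top H_g$ has variance $O(1/n)$. Bounding the fluctuation by its Frobenius norm gives
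$$\mathbb E\|H_g\|^2\le1/\alpha+O(NT/\sqrt n)=1/\alpha+o(1).$$
Since $I-Q_t$ has rank $t$, we also have $\mathbb E\|H_g-H_f\|_F^2=O(NT^2/n)=o(1)$. Hence $\mathbb E\|H_f\|^2\le2/\alpha$ for large $n$. Finally, for every realization,
$$\sum_j\|X^\top D_j\Phi\|_F^2=\|X^\top H_f\|_F^2\le T\|H_f\|^2.\qquad\square$$

### Part 3: Growth of the information about one candidate

Fix $j$, and abbreviate $v=v_j$, $S=S_j$ and $D=D_j$. Starting from $e_0=v$, define
$$\beta_t=\frac{q_t^\top e_{t-1}}{\ell_t},\qquad e_t=e_{t-1}-\beta_tr_t,\qquad J_t=\sum_{s\le t}\beta_s^2.$$
By induction, $e_t$ is orthogonal to $q_1,\dots,q_t$. Also,
$$c_t:=q_t^\top v=\ell_t\beta_t+\sum_{s<t}(q_t^\top f_s)\beta_s.\tag{5}$$

We reveal enough additional information to make the conditional law of $v$ Gaussian. Set
$$z_t=f_t+\beta_tQ_tv,\qquad\mathcal G_t=\sigma\big((v_k)_{k\ne j},\,(c_s,\ell_s,z_s)_{s\le t}\big),\qquad\mathcal H_t=\sigma(\mathcal G_{t-1},c_t,\ell_t).$$

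We claim that $q_t$ is $\mathcal G_{t-1}$-measurable and that $\ell_t\beta_t$ is $\sigma(\mathcal G_{t-1},c_t)$-measurable. In particular, $\beta_t$ is $\mathcal H_t$-measurable. We argue by induction, noting that $q_1$ is deterministic. For $s<t$, we have $q_t^\top f_s=q_t^\top z_s-\beta_sc_t$, so (5) gives the claim for $\ell_t\beta_t$. Next, (2) and (5) give
$$(M+vv^\top)q_t=\sum_{s\le t}(r_s+\beta_sv)(r_s^\top q_t),\qquad r_s+\beta_sv=z_s+\ell_sq_s+\beta_s\sum_{k\le s}c_kq_k.$$
Thus $W_0q_t$, and with it $q_{t+1}$, is $\mathcal G_t$-measurable. This proves the claim. It also shows that $\sigma(\mathcal G_t,v)=\mathcal F_t$.

By Lemma 5, step $t$ consists of three observations of $v$:

- the exact linear observation $c_t=q_t^\top v$;
- the variable $\ell_t$, which is independent of $v$ and the past;
- the Gaussian observation $z_t\sim\mathcal N(\beta_tQ_tv,Q_t/n)$.

The coefficients of each observation are determined by earlier observations. By Bayes' rule, the law of $v$ given $\mathcal G_{t-1}$ is therefore Gaussian on the affine space $\{v':q_s^\top v'=c_s,\ s<t\}$, with density proportional to
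$$\exp\Big(-\frac n2\Big[v'^\top S^{-1}v'+\sum_{s<t}\|z_s-\beta_sQ_sv'\|^2\Big]\Big).\tag{6}$$
Given $\mathcal H_t$, the same formula holds with the additional constraint $q_t^\top v'=c_t$.

In either case, the precision is the quadratic form $n(S^{-1}+J_{t-1}I)$ restricted to the tangent space. Half the gradient of the bracket in (6), evaluated at $v$, is
$$\psi_t=S^{-1}v-\sum_{s<t}\beta_sf_s.$$
The score of a Gaussian law is centered, and its covariance equals the precision. Hence, for any $\mathcal G_{t-1}$-measurable vector $a\perp q_1,\dots,q_{t-1}$,
$$\mathbb E[(a^\top\psi_t)^2\mid\mathcal G_{t-1}]=\frac{a^\top S^{-1}a+J_{t-1}\|a\|^2}n.\tag{7}$$
Likewise, using $S^{-1}\succeq\alpha I$,
$$\mathbb E[Q_t\psi_t\mid\mathcal H_t]=0,\qquad\operatorname{Cov}(v\mid\mathcal H_t)\preceq\frac{Q_t}{\alpha n}.\tag{8}$$

Thus $J_t$ measures the precision gained about $v$. Put $\bar J=n^{-2/3}$.

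**Lemma 8.** *We have $\displaystyle\Pr(J_T>\bar J)\le\frac{96\,\mathcal B_j}{\alpha\log n}+o(1)$.*

*Proof.* Apply Gram–Schmidt to the queries in the inner product defined by $S$. This gives $X=\tilde XU$, where $U$ is upper triangular and $\tilde X^\top S\tilde X=I$. By (4), $\|U\|^2=\|X^\top SX\|\le1/\alpha$.

The column $\tilde q_t$ of $\tilde X$ is $\mathcal G_{t-1}$-measurable. The vector $S\tilde q_t$ is orthogonal to the earlier queries and satisfies $\|S\tilde q_t\|^2\le1/\alpha$. For $\xi_t=(S\tilde q_t)^\top\psi_t$, equation (7) gives
$$\mathbb E[\xi_t^2\mid\mathcal G_{t-1}]\le\frac{1+J_{t-1}/\alpha}n.\tag{9}$$

Split $\tilde X^\top S\Phi=K_-+K_+$, where $K_-$ is the strictly lower triangular part. The matrix $X^\top\Phi$ is strictly lower triangular, because $f_s\perp q_1,\dots,q_s$. In vector form, the definition of $\xi$ and equation (5) read
$$\xi=\tilde X^\top v-K_-\beta,\qquad X^\top v=\operatorname{diag}(\ell)\beta+X^\top\Phi\beta.$$
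Multiplying the first identity by $U^\top$ yields
$$\operatorname{diag}(\ell)\beta=\Gamma\beta+U^\top\xi,\qquad\Gamma:=U^\top K_--X^\top\Phi=X^\top D\Phi-U^\top K_+.\tag{10}$$

The first expression for $\Gamma$ shows that it is strictly lower triangular. The second bounds its size. Indeed, for $s\ge t$ the vector $\tilde q_t$ is $\mathcal F_{s-1}$-measurable, so Lemma 5 gives $\mathbb E(\tilde q_t^\top Sf_s)^2\le1/(\alpha n)$. Hence $\mathbb E\|K_+\|_F^2\le T^2/(\alpha n)$, and
$$\mathbb E\|\Gamma\|_F^2\le2\mathcal B_j+o(1).\tag{11}$$

By Lemma 5, Chebyshev's inequality and a union bound, $\min_t\ell_t^2\ge\alpha/2$ with probability $1-O(T/n)$. On this event, writing $\Gamma_t$ for row $t$ of $\Gamma$, equation (10) gives
$$J_t\le\Big(1+\frac4\alpha\|\Gamma_t\|^2\Big)J_{t-1}+\frac4\alpha(U^\top\xi)_t^2.$$
Since $U^\top$ is lower triangular, $\sum_{s\le t}(U^\top\xi)_s^2\le\alpha^{-1}\sum_{s\le t}\xi_s^2$. Iterating, we obtain
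$$J_t\le\frac4{\alpha^2}\exp\Big(\frac4\alpha\|\Gamma\|_F^2\Big)\sum_{s\le t}\xi_s^2.\tag{12}$$

Let $\Xi=\sum_{s\le T}\xi_s^2\mathbf 1\{J_{s-1}\le\bar J\}$. By (9), $\mathbb E\Xi\le2T/n$ for large $n$. If $J_T>\bar J$, apply (12) at the first time that $J_t$ exceeds $\bar J$. Since $n^{1/12}n^{-3/4}=\bar J$, at least one of the following holds:
$$\|\Gamma\|_F^2>\frac{\alpha\log n}{48},\qquad\frac{4\Xi}{\alpha^2}>n^{-3/4}.$$
By Markov's inequality and (11), the first has probability at most $96\mathcal B_j/(\alpha\log n)+o(1)$. The second has probability $O(Tn^{-1/4})$, which is $o(1)$ by (3). $\square$

### Part 4: Small information implies indistinguishability

**Lemma 9.** *We have $\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le\Pr(J_T>\bar J)+o(1)$.*

*Proof.* Apply (1) to $M'=M+vv^\top$ along the same queries, and mark the resulting variables by primes. Put $a_t=1+J_t$. We claim that
$$M_t'=M_t+\frac{e_te_t^\top}{a_t},\qquad\ell_t'^2=\ell_t^2+\frac{(\ell_t\beta_t)^2}{a_{t-1}},\qquad r_t'=\sqrt{\frac{a_{t-1}}{a_t}}\Big(r_t+\frac{\beta_te_{t-1}}{a_{t-1}}\Big).\tag{13}$$
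The first formula holds at $t=0$. If it holds at $t-1$, multiplying by $q_t$ gives the other two at $t$. The first then follows at $t$ from the identity
$$rr^\top+\frac{ee^\top}a-\frac a{a+\beta^2}\Big(r+\frac{\beta e}a\Big)\Big(r+\frac{\beta e}a\Big)^\top=\frac{(e-\beta r)(e-\beta r)^\top}{a+\beta^2}.$$

By (2), the run on $W_0$ is a deterministic function of
$$(v_k)_{k\ne j},\ \ell_1',f_1',\ \dots,\ \ell_T',f_T'.$$
The run on $W_j$ is the same function of $(v_k)_{k\ne j}$ and the elimination variables of $M$ along that run. The kernels of the latter variables are given by Lemma 5. We compare the two sequences by Lemma 6, conditioning on $\sigma(\mathcal G_{t-1},c_t)$ before $\ell_t'$ and on $\mathcal H_t$ before $f_t'$. The formulas below show that $\ell'_t$ is $\mathcal H_t$-measurable and $f'_t$ is $\mathcal G_t$-measurable, as required. Call the one-step distances $\Delta_t^\ell$ and $\Delta_t^f$. We will use $\mathbb E\|M\|=O(1)$, which follows from (G2).

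**The scalar observation.** Given $\sigma(\mathcal G_{t-1},c_t)$, the variable $n\ell_t'^2$ is a $\chi^2_{m-t+1}$ variable shifted by the known amount $n(\ell_t\beta_t)^2/a_{t-1}$. Shifting a unimodal density changes it in total variation by at most the shift times the maximum of the density. Here that maximum is $O(n^{-1/2})$. Since $\ell_t^2\le\|M\|$, we get $\Delta_t^\ell=O(\sqrt n\,\|M\|\beta_t^2)$. Therefore
$$\mathbb E\Big[\mathbf 1\{J_T\le\bar J\}\sum_t\Delta_t^\ell\Big]=O(\sqrt n\,\bar J)=O(n^{-1/6}).\tag{14}$$

**The vector observation.** The definitions give
$$Q_te_{t-1}=Q_t\Big(a_{t-1}v-\sum_{s<t}\beta_sz_s\Big).$$
By (13), $f_t'$ therefore equals $\sqrt{a_{t-1}/a_t}\,(f_t+\beta_tQ_tv)$ plus an $\mathcal H_t$-measurable vector. Given $\mathcal H_t$, the vectors $f_t$ and $v$ are independent Gaussians. Thus $f_t'$ is Gaussian on the range of $Q_t$. By (8), the eigenvalues $\lambda_k$ of $n\operatorname{Cov}(f_t'\mid\mathcal H_t)$ on this space lie in $[1-\beta_t^2,\,1+\beta_t^2/\alpha]$.

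To bound its mean, use a bar for expectation given $\mathcal H_t$, and put
$$\phi_s=v-e_s=\sum_{k\le s}\beta_kr_k,\qquad\varrho^2=J_t\,\mathbb E[\|M\|\mid\mathcal H_t].$$
By (2), $\|\phi_s\|^2\le J_s\|M\|$. Hence $\|\bar\phi_{t-1}\|$ and $\|\bar\phi_t\|$ are at most $\varrho$. Since $e_t\perp q_1,\dots,q_t$,
$$\|(I-Q_t)\bar v\|=\|(I-Q_t)\bar\phi_t\|\le\varrho.$$
The first identity in (8) says that $Q_tS^{-1}\bar v=Q_t\bar\phi_{t-1}$. Together with (4), this gives
$$\alpha\|Q_t\bar v\|\le\|Q_tS^{-1}Q_t\bar v\|\le\varrho+\varrho/\alpha.$$
Thus $\|Q_t\bar e_{t-1}\|\le3\varrho/\alpha^2$. By (13), $\|\bar f_t'\|\le3|\beta_t|\varrho/\alpha^2$.

On $\{J_t\le\bar J\}$, the Kullback–Leibler divergence of the conditional law of $f_t'$ from $\mathcal N(0,Q_t/n)$ is consequently
$$\frac12\sum_k(\lambda_k-1-\log\lambda_k)+\frac n2\|\bar f_t'\|^2=O\big(n\bar J\beta_t^2\,\mathbb E[1+\|M\|\mid\mathcal H_t]\big).$$
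The weights $\beta_t^2\mathbf 1\{J_t\le\bar J\}$ are $\mathcal H_t$-measurable and sum to at most $\bar J$. Pinsker's inequality and the tower property give
$$\mathbb E\sum_t\mathbf 1\{J_t\le\bar J\}(\Delta_t^f)^2=O(n\bar J^2)=O(n^{-1/3}).$$
By Cauchy–Schwarz and (3),
$$\mathbb E\Big[\mathbf 1\{J_T\le\bar J\}\sum_t\Delta_t^f\Big]=O\big(\sqrt{Tn^{-1/3}}\big)=O\big(n^{-1/15}\sqrt{\log n}\big).\tag{15}$$

By (14), (15) and Markov's inequality,
$$\Pr\Big(\sum_t(\Delta_t^\ell+\Delta_t^f)>n^{-1/30}\Big)\le\Pr(J_T>\bar J)+o(1).$$
Lemma 6 with $\lambda=n^{-1/30}$ completes the proof. $\square$

### Part 5: Sample complexity

We have $\sum_j\mathbb P_0(\hat i=j)=1$. Lemmas 7, 8 and 9 therefore give
$$\Pr(\hat i=i_\star)=\frac1N\sum_{j=1}^N\mathbb P_j(\hat i=j)\le\frac1N+\frac1N\sum_{j=1}^N\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le\frac1N+\frac{192\,T}{\alpha^2N\log n}+o(1).$$
This bound is uniform in the noise and random seed fixed in Part 2, so it remains valid after averaging over them.

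Recall that $\alpha>\kappa^2/1000$ and $\log d\le2\log n$. If $T\le c\,\kappa^4N\log d$ with $c=10^{-10}$, the middle term is at most $1/25$.

Finally, condition the instance on the event $\mathcal E$ of Part 1. This changes the probability above by $o(1)$. Under the conditioned law, the first assertion of the theorem holds almost surely, so success is equivalent to $\hat i=i_\star$. For $d_0$ large enough, the success probability is at most $1/N+1/10$. $\square$
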